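# Optimal Operation Counts for Solving Linear Equations in One Pass with Limited Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purcell's vector method, in the compact form given by Goldfarb, solves $n$ linear equations with about $n^3/3$ multiplications. It reads each coefficient once and needs $\lfloor n^2/4+n+2\rfloor$ storage cells. Among all exact arithmetic methods over an infinite field that read each coefficient once and use this storage, the least number of operations is shown to be of exact order $n^{5/2}$. Nothing is assumed about the order of reading, the meaning of the stored numbers, or the characteristic of the field.

With $n^2/4+n^{1+\beta}$ cells, $0<\beta<1$, the optimal exponent for such methods is shown to be $\max\{\omega,\ \omega(\beta)+(1-\beta)/2\}$, where $\omega$ and $\omega(\beta)$ are the exponents of square and rectangular matrix multiplication. The lower bound of order $n^{5/2}$ is also proved over finite fields, for programs that read the equations in order and perform arbitrary operations at fixed addresses.

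**1. Introduction.** This paper concerns the relation between the storage and the arithmetic needed to solve a nonsingular system $Ax=b$ of order $n$ whose coefficients can be read only once.

Goldfarb [13] points out three properties of his algorithm (10.2), a compact form of Purcell's method [18]. It takes the equations one at a time. It needs only

$$P(n)=\lfloor n^2/4+n+2\rfloor \tag{1.1}$$

storage cells. Its operation count is that of Gaussian elimination, which Klyuev and Kokovkin-Shcherbak [14] proved minimal among methods that combine whole rows or columns. He also notes that Strassen [20] does better by leaving that class. With ample storage, $n^{\omega+o(1)}$ operations are now known to suffice [5], where $\omega<2.373$ is the exponent of matrix multiplication. It is natural to ask how much of this gain can be had while keeping the first two properties.

We answer this question for exact arithmetic over any infinite field. For methods that read each coefficient once and use $P(n)$ cells, *order $n^{5/2}$ operations are necessary and sufficient*. The statement is unconditional, although the value of $\omega$ is unknown. We also determine the optimal exponent, in terms of those of matrix multiplication, for storage between $P(n)$ and $(1-\varepsilon)n^2$. In particular, with $n^2/4+s$ cells and $n+2\le s\le n^{5/4}$, the optimal count is $n^{3+o(1)}/\sqrt s$.

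The exponent $5/2$ has a simple explanation. After $k$ equations a method must hold $k(n+1-k)$ numbers. For about $\sqrt n$ values of $k$ near $n/2$, there is therefore room to set aside only a bounded number of new equations, and absorbing them costs order $n^2$ operations. Farther from the middle the free storage grows quadratically, and fast multiplication becomes available. The difficulty is to prove that absorbing the equations is expensive however the method encodes what it knows. We do this by finding a matrix product in the second derivatives of the stored quantities.

The main theorems are stated in Section 2. A method attaining the upper bounds is given in Section 3, and its operations are counted in Section 4. The lower bounds occupy Sections 5, 6 and 7. Finite fields are treated in Section 8, and earlier results are compared with ours in Section 9.

**2. One-Pass Methods.** Let $K$ be an infinite field. Put $N=n+1$ and $\hat A=(a_{ij})=[A\ \ {-b}]$, an $n\times N$ matrix. A *method with $S$ cells* has $S$ locations, initially zero, each holding one element of $K$. An instruction either reads an entry of $\hat A$ into a cell or overwrites a cell by

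$$u+vw,\qquad u-vw,\qquad\text{or}\qquad u/v,$$

where $u,v,w$ are contents of cells or constants. The method may branch on tests of any kind, provided that for each $n$ only finitely many instruction sequences can occur. Control information, such as a permutation vector, is not counted as storage. Whenever $A$ is nonsingular, the method must end with the components of $x$ in designated cells.

The method is *one-pass* if no entry is read twice. The order of reading is arbitrary. Let $T(n,S)$ be the least worst-case number of instructions of a one-pass method with $S$ cells. A multiplication is *essential* if neither factor is constant, and a division is essential if its divisor is not constant. Our lower bounds over infinite fields count essential operations only.

The *rank* of a bilinear map is the least $\rho$ such that all its components are linear combinations of the same $\rho$ products, each of a linear form in the first argument and a linear form in the second. Let $R(p,q,r)$ be the rank over $K$ of the product of a $p\times q$ and a $q\times r$ matrix. We use the following standard facts [6, Chapters 14 and 15], [17].

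The function $R$ is symmetric, and it is nondecreasing and subadditive in each argument. It satisfies $R(p,q,r)\ge qr$. The limit

$$\omega(\beta)=\lim_{n\to\infty}\log_n R(\lceil n^\beta\rceil,n,n),\qquad 0\le\beta\le1,$$

exists and is continuous and convex. With $\omega=\omega(1)$, one has $R(r,r,r)\ge r^\omega$. Over every field, $\omega<2.373$ [16] and $\omega(\beta)=2$ for $\beta\le0.3$ [15].

**THEOREM 2.1.** *Fix an infinite field $K$ and a constant $C$. There are positive constants $c_1,c_2$ such that, for all large $n$ and $P(n)\le S\le n^2/4+Cn$,*

$$c_1n^{5/2}\le T(n,S)\le c_2n^{5/2}.$$

**THEOREM 2.2.** *Fix an infinite field $K$, $0<\varepsilon<1$ and $0\le\beta\le1$. If $P(n)\le S\le(1-\varepsilon)n^2$ and $S-n^2/4=n^{1+\beta+o(1)}$, then $T(n,S)=n^{\theta(\beta)+o(1)}$, where*

$$\theta(\beta)=\max\Big\{\omega,\ \omega(\beta)+\frac{1-\beta}{2}\Big\}. \tag{2.1}$$

By the bounds just quoted, $\theta(\beta)=(5-\beta)/2$ for $0\le\beta\le1/4$.

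**3. A Block Modification Method.** Let $\hat A_k$ consist of the first $k$ rows of $\hat A$. After $k$ equations, the method below holds a $k\times(N-k)$ matrix $B$ such that, with the unknowns suitably ordered, the columns of $\binom{B}{I}$ span the null space of $\hat A_k$. The number of free cells is then

$$f_k=S-k(N-k).$$

(0) Set $k=0$ and let $B$ be empty.

(i) Put $m=\min\{n-k,\ \max(1,\lfloor f_k/N\rfloor)\}$. Read the next $m$ rows $[G_1\ G_2]$, where $G_1$ has $k$ columns. Overwrite $G_2$ by

$$C=G_2+G_1B. \tag{3.1a}$$

(ii) Reorder the first $n-k$ columns of $C$, together with those of $B$ and the corresponding unknowns, so that $C=[C_1\ C_2]$ with $C_1$ square and nonsingular. Overwrite $C_2$ by

$$Y=-C_1^{-1}C_2. \tag{3.1b}$$

(iii) Partition $B=[B_1\ B_2]$ in the same way, add $B_1Y$ to $B_2$, and take as the new matrix

$$B=\begin{bmatrix}B_2+B_1Y\\ Y\end{bmatrix}. \tag{3.1c}$$

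Increase $k$ by $m$, and return to (i) if $k<n$.

If $m=1$ throughout, this is algorithm (10.2) of [13] with pivoting. For larger $m$ the matrix products must be formed without workspace. The construction in the next lemma is due to Dumas and Grenet [10]. We give it for arbitrary rectangular sizes.

**LEMMA 3.1.** *Fix a bilinear formula with $\rho$ products for multiplying $p\times q$ by $q\times r$ matrices. Let $U,V,W$ occupy disjoint cells and have sizes $m_1\times m_2$, $m_2\times m_3$, $m_1\times m_3$, where $m_1\le p^h$, $m_2\le q^h$, $m_3\le r^h$. Then $W$ can be replaced by $W+UV$, with $U$ and $V$ restored at the end, using no other cells and $O((h+1)\rho^h)$ instructions.*

*Proof.* The case $h=0$ is immediate. Otherwise round $m_1,m_2,m_3$ down to multiples of $p,q,r$. Add the terms of $UV$ involving an omitted index to $W$ directly, and partition what remains into equal blocks.

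Each product in the formula has the form $(\sum\alpha_iU_i)(\sum\beta_jV_j)$ and is to be added, multiplied by $\mu_t$, to each block $W_t$. Number the blocks so that $\alpha_1\beta_1\mu_1\ne0$. Overwrite $U_1$ and $V_1$ by the two sums. Divide $W_1$ by $\mu_1$, and then subtract $\mu_tW_1$ from $W_t$ for each $t\ne1$. Add $U_1V_1$ to $W_1$ recursively, and undo the preliminary operations in reverse order. This distributes the product correctly and restores $U$ and $V$.

Outside the $\rho$ recursive calls, the work is $O(m_1m_2+m_2m_3+m_1m_3)$. This is $O(\rho^h)$, since $\rho\ge\max(pq,qr,pr)$. The count follows by induction on $h$. ∎

Fix any $\tau$ with $\omega<\tau<5/2$. By the lemma, a product whose three dimensions are at most $m$ can be accumulated without workspace in $O(m^\tau)$ instructions.

**THEOREM 3.1.** *If $A$ is nonsingular and $S\ge P(n)$, algorithm (3.1) finds $x$ in one pass with $S$ cells. All executions of step (ii) together take $O(n^\tau)$ instructions.*

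*Proof.* The first $n-k$ columns of $\binom BI$ have last component zero and, with that component deleted, span the null space of the first $k$ rows of $A$. Since the first $k+m$ rows of $A$ are independent, the first $n-k$ columns of $C$ have rank $m$. Thus step (ii) is possible. The null space of $C$ is spanned by $\binom YI$, so that of $\hat A_{k+m}$ is spanned by $\binom BI\binom YI$. This is (3.1c). The column $-b$ always stays last, and hence $B=x$, up to the ordering, when $k=n$.

Step (ii) is a null space problem of the same kind for the rows of $C$. For $m=1$ it requires a nonzero pivot and $O(N)$ instructions. For $m>1$, solve it recursively for the first $\lceil m/2\rceil$ rows, and then apply (3.1a)–(3.1c) to the remaining rows. By Lemma 3.1 only the cells of $C$ are used. Cutting the two products into $O(N/m)$ pieces with dimensions at most $m$, we find that the cost satisfies

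$$c(m)\le c(\lceil m/2\rceil)+c(\lfloor m/2\rfloor)+O(Nm^{\tau-1}).$$

As $\tau>2$, this gives $c(m)=O(Nm^{\tau-1})$. The block sizes sum to $n$, so the total is $O(n^\tau)$.

If $f_k\ge N$, the $m$ new rows fit in the free cells and no further storage is needed. If $f_k<N$, then $m=1$. In that case read the entries singly into one cell and accumulate the $N-k$ entries of $C$ as they arrive. This takes $(k+1)(N-k)+1\le\lfloor(n+2)^2/4\rfloor+1=P(n)$ cells. ∎

The only control information that depends on the data is the choice of pivots.

**4. Computational Aspects.** It remains to count the operations in steps (i) and (iii).

**THEOREM 4.1.** *Let $P(n)\le S\le n^2$. Algorithm (3.1) can be performed with $O(n^{5/2})$ instructions. If $S-n^2/4=n^{1+\beta+o(1)}$, it can be performed with $n^{\theta(\beta)+o(1)}$ instructions.*

*Proof.* Put $s=S-n^2/4$, so that $s>n+1$. Then

$$f_k=s-\tfrac n2-\tfrac14+(k-N/2)^2\ \ge\ \tfrac s2+(k-N/2)^2. \tag{4.1}$$

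For $g=s/2,\,s,\,2s,\dots$, with $g\le n^2$, say that an iteration has class $g$ if it starts with $g\le f_k<2g$. Such an iteration has $m\le2g/n$, and $m\ge g/(2N)$ unless it is the last one. By (4.1), it starts at some $k$ with $|k-N/2|<\sqrt{2g}$. There are therefore $O(n/\sqrt g)$ iterations of class $g$.

Each product in (3.1a) and (3.1c) has one dimension $m$ and two dimensions at most $N$. Cutting it into pieces with dimensions at most $m$ gives a cost $O(n^2m^{\tau-2})$. Class $g$ thus costs

$$O\big(ng^{-1/2}\cdot n^2(g/n)^{\tau-2}\big)=O\big(n^{5/2}(g/n)^{\tau-5/2}\big).$$

Since $\tau<5/2$ and $g>n/2$, these bounds form a decreasing geometric series with sum $O(n^{5/2})$. Together with Theorem 3.1, this proves the first assertion.

For the second, fix $\eta>0$. Given $\gamma\in[0,1]$, choose $p\ge2$ with $R(\lceil p^\gamma\rceil,p,p)\le p^{\omega(\gamma)+\eta}$. Lemma 3.1 with $h=\lceil\log_pN\rceil$, and the symmetry of $R$, show that both products cost $O(n^{\omega(\gamma)+2\eta})$ when $m\le n^\gamma$. By continuity, finitely many such formulas give the bound $O(n^{\omega(\gamma)+3\eta})$ uniformly in $\gamma$.

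For class $g$, define $\gamma$ by $n^\gamma=\min(n,2g/n)$. Then $\beta-o(1)\le\gamma\le1$, and the class costs

$$O(n^{\varphi(\gamma)+3\eta}),\qquad \varphi(\gamma)=\omega(\gamma)+(1-\gamma)/2.$$

The function $\varphi$ is convex and continuous, and $\varphi(1)=\omega$. Hence $\varphi(\gamma)\le\theta(\beta)+o(1)$. There are $O(\log n)$ classes, and both $\eta$ and $\tau-\omega$ may be taken arbitrarily small. ∎

**5. The Storage of an Arbitrary One-Pass Method.** Now fix any one-pass method. Since $K$ is infinite, finitely many hypersurfaces cannot cover $K^{nN}$. One of the instruction sequences is therefore followed on a set of nonsingular systems that lies in no hypersurface.

Run this sequence with the $a_{ij}$ as indeterminates. By induction, each result is a rational function that is defined on that set and takes the computed values there. Hence no divisor is the zero function, and the output is identically $A^{-1}b$. Through Section 7 we consider this one sequence, and all linear algebra is over the field $F=K(a_{ij})$.

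Let $z=\binom x1$. This vector spans the null space of $\hat A$, and by Cramer's rule none of its components is zero. Formal differentiation of $\hat Az=0$ gives

$$\hat A\,\frac{\partial z}{\partial a_{ij}}=-z_je_i. \tag{5.1}$$

Thus $z$ depends on every entry, and every entry is read. Number the equations in the order in which their reading is completed. Let $t_0$ be the start of the computation. For $1\le k\le n$, let $t_k$ be any instant at which exactly $k$ equations have been completely read. We use the following notation.

- $\Omega_k$ is the set of positions read by time $t_k$, and $F_k$ is the field generated over $K$ by the entries in those positions.
- $\mathbf w_k$ is the vector of the nonconstant values stored at time $t_k$ that are used later, as operands or as output. Its components lie in $F_k$, and its length is $S_k\le S$.
- $\sigma_k=S_k-k(N-k)$ is the *excess* at time $t_k$. In particular, $\sigma_0=0$.
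- $V_k$ is the row space of $\hat A_k$.
- For an $n\times N$ matrix $\delta$ over $F$, $D_\delta$ is the derivation $\sum\delta_{ij}\,\partial/\partial a_{ij}$. It acts on arrays entry by entry, so that $D_\delta\hat A=\delta$.

**LEMMA 5.1.** *If $\delta$ vanishes outside $\Omega_k$ and $D_\delta\mathbf w_k=0$, then every row of $\delta$ lies in $V_k$.*

*Proof.* The hypotheses are linear equations for $\delta$ with coefficients in $F_k$. Their solution space is spanned by matrices over $F_k$, so we may suppose that $\delta$ has entries in $F_k$.

The derivation $D_\delta$ annihilates $\mathbf w_k$, the constants, and all unread entries. It therefore annihilates everything computed from them, including $z$. Applying it to $\hat Az=0$ gives $\delta z=0$. Each row $y$ of $\delta$ consequently has the form $y=\lambda\hat A$.

Let $i>k$ and choose $j$ with $(i,j)\notin\Omega_k$. Since $y$ does not involve $a_{ij}$, differentiating $yz=0$ and using (5.1) gives

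$$0=y\,\frac{\partial z}{\partial a_{ij}}=-\lambda_iz_j .$$

Hence $\lambda_i=0$ for all $i>k$. ∎

**LEMMA 5.2.** *We have $\sigma_k\ge0$, and at most $N\sigma_k/(N-k)$ entries of rows $k+1,\dots,n$ have been read by time $t_k$. In particular, $S\ge\lfloor(n+1)^2/4\rfloor$.*

*Proof.* Let $r_i$ be the number of positions of $\Omega_k$ in row $i$. On the matrices vanishing outside $\Omega_k$, consider the linear map that reduces each row modulo $V_k$. Any $N-k$ unit vectors are independent modulo $V_k$, because all maximal minors of $\hat A_k$ are nonzero. The rank of the map is therefore

$$k(N-k)+\sum_{i>k}\min(r_i,N-k).$$

By Lemma 5.1, its kernel contains that of $\delta\mapsto D_\delta\mathbf w_k$, so its rank is at most $S_k$. Now use $\min(r_i,N-k)\ge r_i(N-k)/N$. For the last assertion, take $k=\lfloor N/2\rfloor$. ∎

Thus (1.1) is within $n/2+2$ of the least possible storage.

**6. Relationship to Matrix Multiplication.** Adding to one of the first $l$ equations a combination of the others does not change the solution. A method with small excess has no room to record many such changes. The next theorem shows that it cannot discard them without, in effect, multiplying matrices.

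**THEOREM 6.1.** *Let $0\le k<l\le n$ and $m=l-k$. Let $p,q$ be positive integers such that*

$$(p-1)l+(q-1)m+\sigma_l+\frac{N\sigma_k}{N-k}<ml. \tag{6.1}$$

*Then the number $L$ of essential operations between $t_k$ and $t_l$ satisfies*

$$2L\ge R(p,q,N-l).$$

We need two lemmas. For $u\in F$ write

$$u''(\delta,\xi)=\sum\delta_{ij}\,\xi_{\mu\nu}\,\frac{\partial^2u}{\partial a_{ij}\,\partial a_{\mu\nu}} .$$

**LEMMA 6.1.** *Let $\delta$ range over the matrices vanishing on $\Omega_k$, and let $\xi$ be arbitrary. The bilinear map $(\delta,\xi)\mapsto\mathbf w_l''(\delta,\xi)$ has rank at most $2L$ over $F$.*

*Proof.* For these arguments, $u''=0$ if $u$ is an entry of $\hat A$ or an element of $F_k$. This covers all the values from which the computation between $t_k$ and $t_l$ starts. The map $u\mapsto u''$ is $K$-linear, and

$$(uv)''=uv''+vu''+(D_\delta u)(D_\xi v)+(D_\delta v)(D_\xi u).$$

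For $w=u/v$, the same identity applied to $u=wv$ gives

$$vw''=u''-wv''-(D_\delta w)(D_\xi v)-(D_\delta v)(D_\xi w).$$

Each essential operation thus introduces at most two products of a linear form in $\delta$ and a linear form in $\xi$. The other operations introduce none. By induction, the form $u''$ of every value present at time $t_l$ is an $F$-linear combination of these products. ∎

**LEMMA 6.2.** *Let $H$ be a space of $m\times l$ matrices over $F$ with $\dim H>(p-1)l+(q-1)m$. There are $p$ row indices and an $l\times q$ matrix $Q$ such that, as $h$ ranges over $H$, the selected rows of $hQ$ range over all $p\times q$ matrices.*

*Proof.* Let $U_i$ be the space of $i$th rows of those $h\in H$ whose first $i-1$ rows vanish. Then $\sum_i\dim U_i=\dim H$. At least $p$ of the $U_i$ have dimension $q$ or more, for otherwise this sum would be at most $(p-1)l+(q-1)m$. Select $p$ of them.

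For each selected $i$, the map $y\mapsto yQ$ takes $U_i$ onto $F^q$ unless a certain nonzero polynomial in $Q$ vanishes. Since $F$ is infinite, one $Q$ serves for all of them. The selected rows of $hQ$ can now be prescribed in increasing order of $i$, each time by adding an element of $H$ whose earlier rows vanish. ∎

*Proof of Theorem 6.1.* Identify $l\times N$ matrices with $n\times N$ matrices whose last $n-l$ rows vanish. On this space define the $F$-linear map

$$J(\delta)=D_\delta\mathbf w_l .$$

Its kernel has dimension at least $lN-S_l=l^2-\sigma_l$. By Lemma 5.1, each element of the kernel equals $g\hat A_l$ for a unique $l\times l$ matrix $g$.

Let $H$ be the space of $m\times l$ matrices $h$ for which

$$\delta(h)=\binom0h\hat A_l$$

lies in the kernel of $J$ and vanishes on $\Omega_k$. Requiring the first $k$ rows of $g$ to vanish imposes $kl$ linear conditions. By Lemma 5.2, vanishing on the rest of $\Omega_k$ imposes at most $N\sigma_k/(N-k)$ more. Hence, by (6.1),

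$$\dim H\ \ge\ ml-\sigma_l-\frac{N\sigma_k}{N-k}\ >\ (p-1)l+(q-1)m. \tag{6.2}$$

Let the columns of the $N\times(N-l)$ matrix $Z$ be a basis for the null space of $\hat A_l$. The map $\delta\mapsto\delta Z$ vanishes on the kernel of $J$. There is therefore an $F$-linear map $\pi$ such that

$$\pi(J(\delta))=\delta Z\qquad\text{for every } l\times N \text{ matrix }\delta. \tag{6.3}$$

Take $h\in H$ and any $l\times N$ matrix $\xi$. Applying $D_\xi$ to the identity $J(\delta(h))=0$ gives

$$\mathbf w_l''(\delta(h),\xi)+J\big(D_\xi\delta(h)\big)=0,
\qquad\text{where}\quad
D_\xi\delta(h)=\binom{0}{D_\xi h}\hat A_l+\binom0h\xi .$$

Now apply $\pi$. Since $\hat A_lZ=0$, equation (6.3) yields

$$\pi\big(\mathbf w_l''(\delta(h),\xi)\big)=-\binom0h\,\xi Z. \tag{6.4}$$

Let $Z^-$ be a left inverse of $Z$, and take $Q$ from Lemma 6.2, which applies by (6.2). Put $\xi=QXZ^-$, where $X$ is any $q\times(N-l)$ matrix. By (6.4) and Lemma 6.1, the bilinear map $(h,X)\mapsto hQX$ has rank at most $2L$. By Lemma 6.2, $h$ can be chosen as a linear function of an arbitrary $p\times q$ matrix $G$ so that the selected rows of $hQ$ equal $G$. Thus $(G,X)\mapsto GX$ has rank at most $2L$ over $F$.

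Finally, substitute for the $a_{ij}$ elements of $K$ at which all coefficients of this bilinear formula are defined. The result is a formula over $K$ with at most $2L$ products. ∎

**7. Optimality.** Algorithm (10.2) of [13] retains exactly $k(N-k)$ numbers after its $k$th iteration. This feature alone forces a cubic operation count, with no restriction to row and column operations.

**COROLLARY 7.1.** *If the instants $t_k$ can be chosen so that $\sigma_k=0$ for every $k$, the method performs at least $n(n+1)(n+2)/12$ essential operations.*

*Proof.* In Theorem 6.1 take $k=l-1$, $p=1$ and $q=l$. This gives $2L\ge l(N-l)$. Sum over $l$. ∎

A bound on the total storage controls the excess only near the middle of the computation.

**THEOREM 7.1.** *Consider a one-pass method with $S$ cells over an infinite field.*

(a) *If $S\le n^2/4+s$, where $n\le s\le(n/36)^2$, the number of essential operations is at least*

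$$\frac{n}{14400\sqrt s}\,R(\lceil s/n\rceil,n,n)\ \ge\ \frac{n^3}{14400\sqrt s}.$$

(b) *If $S\le(1-\varepsilon)n^2$, where $0<\varepsilon<1$, that number is at least $\tfrac12(\varepsilon n/8)^\omega$.*

*Proof.* (a) Every integer $k$ with $|k-N/2|\le\sqrt s$ satisfies

$$0.4N\le k\le0.6N,\qquad S-k(N-k)\le2s. \tag{7.1}$$

Put $m=\lceil35s/n\rceil$, so that $m\le36s/n\le\sqrt s$. The largest and smallest of these integers differ by at least $2\sqrt s-2\ge\sqrt s$. Their range therefore contains at least

$$\Big\lfloor\frac{\sqrt s}{m}\Big\rfloor\ \ge\ \frac{\sqrt s}{2m}\ \ge\ \frac{n}{72\sqrt s} \tag{7.2}$$

nonoverlapping intervals $[k,l]$ with $l-k=m$. For each of them, (7.1) gives

$$\sigma_l+\frac{N\sigma_k}{N-k}\le7s\le\frac{ml}2 .$$

Hence (6.1) holds with $p=\lceil m/4\rceil$ and $q=\lceil l/4\rceil$. Here $p\ge\lceil s/n\rceil$, and both $q$ and $N-l$ are at least $n/10$. By subadditivity,

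$$R(\lceil s/n\rceil,n,n)\le100\,R(p,q,N-l).$$

Theorem 6.1 now assigns at least $R(\lceil s/n\rceil,n,n)/200$ essential operations to each interval. Multiply by (7.2).

(b) Take $k=0$ and $m=l=\lceil(1-\varepsilon/2)n\rceil$. Then

$$\sigma_l\le S-lN+l^2\le l^2-\varepsilon n^2/2\le(1-\varepsilon/2)\,l^2 .$$

So (6.1) holds with $p=q=\lceil\varepsilon l/4\rceil$. Each of $p$, $q$ and $N-l$ is at least $r=\lceil\varepsilon n/8\rceil$. Therefore $2L\ge R(r,r,r)\ge r^\omega$. ∎

*Proof of Theorems 2.1 and 2.2.* The upper bounds are Theorem 4.1. The lower bound in Theorem 2.1 is Theorem 7.1(a) with $s=\max(1,C)\,n$.

For Theorem 2.2, put $s=S-n^2/4$, which exceeds $n$. Part (b) gives the exponent $\omega$, which is $\theta(1)$. If $\beta<1$, part (a) applies for large $n$. By the monotonicity of $R$ and the continuity of $\omega(\beta)$, it gives the exponent $\omega(\beta)+(1-\beta)/2$. ∎

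It follows from (a) that a one-pass method with $n^{\omega+o(1)}$ operations needs at least $n^2/4+n^{6-2\omega-o(1)}$ cells. If $\omega=2$, the optimal count is $n^{3+o(1)}/\sqrt s$ throughout the range of Theorem 2.2.

**8. Finite Fields.** Over a finite field, the preceding lower bounds apply to methods that remain correct over an infinite extension. Other methods could exploit identities such as $a^q=a$. For programs with fixed addresses, the bound of order $n^3/\sqrt s$ survives even if arbitrary operations are allowed.

Let $K$ have $q$ elements, and let the equations be presented once, in order. Suppose that, while the $k$th equation is available, the program performs a fixed list of instructions. Each overwrites a cell specified in advance by *any function* of the whole storage and that equation. The solution must be left in fixed cells. For $q=2$, this includes Boolean straight-line programs.

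**THEOREM 8.1.** *If such a program solves every nonsingular system with at most $n^2/4+s$ cells, where $n\le s\le(n/36)^2$, it has at least $n^3/(900\sqrt s)$ instructions.*

*Proof.* Choose $\hat A$ uniformly subject to $A$ being nonsingular. Let $E_k\subseteq K^n$ be the solution set of the first $k$ equations, and let $W_k$ be the contents of the $S$ cells after they have been processed. Write $\mathrm H$ and $\mathrm I$ for entropy and mutual information to base $q$. By affine invariance, $E_k$ is uniform among the affine subspaces of dimension $n-k$. There are at least $q^{k(N-k)}$ of these, so $\mathrm H(E_k)\ge k(N-k)$.

The storage $W_k$ determines $E_k$. Indeed, suppose that distinct sets $E$ and $E^*$ led to the same storage. Their direction spaces have equal dimension and hence a common complement $M$. Take $x\in E\setminus E^*$, and continue both computations with $n-k$ equations defining $x+M$. The two systems are nonsingular and have different solutions, but the outputs agree, a contradiction.

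Take one of the intervals $[k,l]$ counted in (7.2), and put $r=N-k$. Suppose that $t$ cells are overwritten while equations $k+1,\dots,l$ are processed. Let $U$ be the contents of the other cells. It is a part of both $W_k$ and $W_l$. Therefore, by (7.1),

$$\mathrm H(U)\ge kr-t,\qquad \mathrm H(U\mid E_l)\le \mathrm H(W_l)-\mathrm H(E_l)\le2s. \tag{8.1}$$

Given the first $k$ equations, choose an affinely independent sequence $y_1,\dots,y_r$ in $E_k$ uniformly. The affine hull of $y_1,\dots,y_{r-m}$ has the same conditional distribution as $E_l$. Unconditionally, the sequence is uniform among the affinely independent $r$-tuples in $K^n$. These make up more than a quarter of all $r$-tuples, so its entropy is at least $rn-2$.

Given $U$, the $y_i$ are exchangeable. Hence $\mathrm H(y_i\mid y_1,\dots,y_{i-1},U)$ does not increase with $i$, as in the proof of Han's inequality. It follows that

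$$\begin{aligned}
\mathrm I(U;E_l)&\le(r-m)n-\mathrm H(y_1,\dots,y_{r-m}\mid U)\\
&\le(1-m/r)\big(rn-\mathrm H(y_1,\dots,y_r\mid U)\big)\\
&\le(1-m/r)\big(\mathrm H(U)+2\big).
\end{aligned}$$

By (8.1), the left side is at least $\mathrm H(U)-2s$. Thus $\mathrm H(U)\le r(2s+2)/m\le0.2Nr$, and

$$t\ge r(k-0.2N)\ge0.08N^2 .$$

Multiplying by (7.2) completes the proof. ∎

**9. Relationship to Other Results.** The cubic lower bound of [14] restricts the form of the operations. Demmel [9] obtains bounds for a wider class by restricting the data from which each result may be computed. Our restrictions concern only storage and the single reading of the input. Accordingly, the bounds apply to methods of Strassen's type, and such methods attain them. We know of no earlier unconditional lower bound with exponent greater than two for this class.

Quadratic lower bounds on storage alone were proved by Dagan, Kur and Shamir [8] for approximate solution in one pass, and by Raz [19] for random equations modulo 2. Raz also notes that $n^2/4+O(n)$ bits suffice. The time–space tradeoffs of Abrahamson [2] for matrix multiplication and inversion allow the input to be reread, but they give nothing beyond order $n^2$ when the storage has order $n^2$.

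Lower bounds for dynamic algebraic problems [11] use answers that must be delivered during the computation, whereas no intermediate answer is required here. Trading time against the storage in excess of the minimum is a familiar theme for static data structures [12].

Measuring information by the rank of a matrix of derivatives, as in Section 5, goes back to Abelson [1]. Lemma 6.1 is a form of Strassen's comparison of rank with multiplicative complexity [21]. Derivatives were used to reduce matrix multiplication to other problems by Baur and Strassen [4], and by Bürgisser, Karpinski and Lickteig [7], whose problems include finding a basis for a null space. In those reductions the differentiated quantities are outputs with a prescribed meaning. In (6.4) they are the unknown contents of the storage, and the argument can be repeated on many disjoint intervals of time.

In characteristic zero, a bound with exponent $\omega$ can also be extracted, by clearing denominators, from Andrews' theorem on determinantal ideals [3]. The contribution of Theorem 7.1(b) is that it holds in every characteristic, under the stated limit on storage.

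All our results concern exact computation. The count $O(n^{5/2})$ relies on multiplication formulas with very large constants, and no claim is made about the practical speed of algorithm (3.1) or its behavior under rounding. We have not determined the tradeoff for several passes, nor whether Theorem 8.1 holds when the addresses depend on the data.
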